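# A Pólya Theorem for K-Sample Tests via Dependence Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-hot encoding of the group labels turns any dependence measure into a K-sample permutation test. We ask whether the test inherits the universal consistency of the measure. It need not, and the possible failures are described exactly by a random walk in dimension $d=K+c-2$, where $c$ is the number of mutually singular clusters of groups. The power can fail along a set of sample sizes if and only if the walk almost surely returns to the origin only finitely often during that set. Thus the power always tends to one in Cesàro mean when $d=1$ and in logarithmic mean when $d=2$, but can tend to zero when $d\ge3$. We prove the analogous result for independence testing. We also give a valid test that discards order $\sqrt n$ observations and is consistent for every consistent measure, and show that this order is sharp for the test.

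## 1. Introduction

Suppose that for each $k=1,\ldots,K$ we observe $n_k$ independent draws from a distribution $F_k$ on $\mathbb R^p$, that the $K$ samples are independent, and that we wish to test
$$H_0: F_1=\cdots=F_K,\qquad H_A: F_k\ne F_l\ \text{ for some }k,l.$$
Panda et al. [1] pool the observations, attach to each the one-hot vector of its group, measure the dependence between observation and label, and calibrate by permuting the labels. They prove that a mixture of the $F_k$ is independent of its label exactly under $H_0$. They conclude that any universally consistent dependence measure, such as distance covariance (Dcov) [2] or the Hilbert–Schmidt independence criterion (Hsic) [3], gives a universally consistent K-sample test.

That argument concerns population values. A statement about power needs more, because a consistent measure is only promised to converge on i.i.d. rows. The labelled sample is not i.i.d., since the group sizes are fixed, and the permuted sample is not i.i.d. either. Following Hoeffding [4], such difficulties are usually handled through the form of the statistic, as for Hsic [5], partition statistics [6], U-statistics [7] and the sign covariance [8]. The general results also assume structure, such as asymptotic linearity [9] or a signal-plus-noise model [10].

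In this paper, we determine how much power follows from universal consistency alone. Theorem 1 identifies all sets of sample sizes along which the test can fail. The answer follows Pólya's division of random walks into recurrent and transient ones. It separates three groups from four, and it makes the guarantee weaker for perfectly separated groups than for overlapping ones. Theorem 2 treats independence testing. Theorems 3 and 4 restore full consistency, by a small change to the test or by a stability condition on the measure, each at a sharp scale. All proofs are in the appendix.

## 2. Method and Theory

We first fix the class of measures and the test. We then describe the exceptional sample sizes, present the modified method, and establish its properties.

### 2.1 Review of Dependence Measures

A *dependence measure* has two parts. The sample part is a sequence of Borel statistics $\tau_n$ of $n$ rows $(x_i,y_i)\in\mathbb R^p\times\mathbb R^q$, invariant under reordering of the rows. The population part is a functional $\tau(Q)\in[0,\infty)$ that vanishes exactly when $Q$ is a product law.

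The measure is *universally consistent* if $\tau_n\to\tau(Q)$ almost surely for i.i.d. rows from any $Q$. It is *weakly consistent* if the same holds in probability. Our positive results use convergence only at the joint law under study and at the product of its marginals. They therefore also cover measures that need moment conditions, such as Dcov.

Fix $K\ge2$ and positive proportions $\pi=(\pi_1,\ldots,\pi_K)$ summing to one. For each total sample size $n$, fix group sizes $\mathbf n=(n_1,\ldots,n_K)$, with
$$\sup_n|\mathbf n-n\pi|<\infty .$$
The balanced design is an example. Group $k$ receives the unit vector $e_k\in\mathbb R^K$ as its label, and the population counterpart of the labelled sample is
$$F=\sum_{k=1}^K\pi_k\,F_k\otimes\delta_{e_k}.$$

Let $T_0$ be $\tau_n$ on the labelled sample, and let $T_1,\ldots,T_R$ be its values after independent uniform permutations of the labels. The test rejects at level $\alpha\in(0,1)$ when
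$$\mathrm{pval}=\frac{1+\#\{r\ge1:T_r\ge T_0\}}{R+1}\le\alpha. \tag{1}$$
Here $R\ge1/\alpha-1$ may depend on $n$. We write $\beta_n$ for the power. All our statements about power also hold for the p-value $\#\{r:T_r>T_0\}/R$ used in [1].

### 2.2 Population Overlap and Exceptional Sample Sizes

Join groups $k$ and $l$ by an edge when $F_k$ and $F_l$ are not mutually singular. Let $c$ be the number of connected components of this *overlap graph*.

Next, toss $d$ independent fair coins repeatedly. Call $n$ a *tie* if every coin shows exactly $n$ heads in its first $2n$ tosses. A set $B\subset\mathbb N$ is **$d$-thin** if it almost surely contains only finitely many ties. The $0$-thin sets are the finite sets. Thinness is preserved by taking subsets, taking finite unions and increasing $d$. A capacity criterion for it is given in [11].

**Theorem 1.** *Suppose the $F_k$ are not all equal, and let $d=K+c-2$. For every infinite $B\subset\mathbb N$, the following are equivalent:*

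*(i) $B$ is $d$-thin;*

*(ii) some universally consistent measure has $\limsup_{n\in B}\beta_n<1$;*

*(iii) some universally consistent measure has $\beta_n\to0$ along $B$.*

*If $B$ is $(K-1)$-thin, a single measure satisfies (iii) against all alternatives. For every $K\ge2$, some weakly consistent measure has $\beta_n\to0$ against all alternatives.*

**Corollary 1.** *Fix an alternative.*

1. *If $K=2$ and $c=1$, every universally consistent measure satisfies $N^{-1}\sum_{n\le N}\beta_n\to1$.*
2. *If $(K,c)=(2,2)$ or $(3,1)$, every universally consistent measure satisfies $(\log N)^{-1}\sum_{n\le N}\beta_n/n\to1$, but some have $\liminf N^{-1}\sum_{n\le N}\beta_n=0$.*
3. *In all other cases, some universally consistent measure has $\beta_n\to0$. For $K\ge4$, one measure does so against all alternatives.*

*In every case, some universally consistent measure has $\liminf\beta_n=0$.*

Of the $d$ dimensions, $K-1$ come from fixing the group sizes. The other $c-1$ come from permuting, and they remain when the rows are i.i.d.

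To state this for a general law $Q$ on $\mathbb R^p\times\mathbb R^q$, consider Borel partitions $D_1,\ldots,D_c$ of $\mathbb R^p$ and $D'_1,\ldots,D'_c$ of $\mathbb R^q$ for which the masses $Q(D_s\times D'_s)$ are positive and sum to one. Let $c(Q)$ be the largest possible $c$. It counts the values of the common part of the two variables, in the sense of Gács and Körner [12].

**Theorem 2.** *Apply test (1) to i.i.d. rows from a non-product law $Q$, permuting the $y_i$. Suppose $Q$ has a density $f$ with respect to the product $Q^0$ of its marginals.*

*(a) If $f\in L^2(Q^0)$, then $c(Q)<\infty$, and (i)–(iii) are equivalent with $d=c(Q)-1$. In particular, some universally consistent measure has $\beta_n\to0$ if and only if $c(Q)\ge4$.*

*(b) Every universally consistent measure has $\beta_n\to1$ if and only if $f\in L^2(Q^0)$ and $c(Q)=1$.*

*The law $F$ always falls under (a), and $c(F)=c$.*

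### 2.3 Sample Method

The failures above arise because certain counts are constant that would fluctuate under i.i.d. sampling. The following *trimmed test* restores the fluctuations.

- **Input**: The $K$ samples, a dependence measure, and an integer $0\le J\le\min_k n_k$.
- **Random Sizes**: Draw $I^{(0)},\ldots,I^{(R)}$ independently and uniformly from the vectors of $K$ nonnegative integers with sum $J$.
- **Dependence Measure**: Delete the last $I^{(0)}_k$ observations of each group $k$. Let $T_0$ be $\tau_{n-J}$ on the retained observations with their true labels.
- **Relabelling Test**: For $r=1,\ldots,R$, assign labels with counts $\mathbf n-I^{(r)}$ uniformly at random to the same retained observations. Let $T_r$ be the resulting value of $\tau_{n-J}$.
- **Output**: $T_0$ and the p-value (1).

For $J=0$ this is the original test. For $J>0$, each relabelling has its own freshly drawn group sizes, which removes the dependence on $c$.

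### 2.4 Sample Properties

**Theorem 3.** *The trimmed test has level at most $\alpha$ at every sample size. Suppose $J=J_n=o(n)$. If*
$$0<\liminf J_n/\sqrt n\le\limsup J_n/\sqrt n<\infty, \tag{2}$$
*then its power tends to one for every weakly consistent measure and every alternative. If (2) fails, some universally consistent measure gives it power tending to zero along a subsequence, against every alternative.*

No trimming is needed when single rows have little influence. Let $\Delta_n$ be the supremum of the change in $\tau_n$ caused by replacing one row.

**Theorem 4.** *If a weakly consistent measure has $\Delta_n=O(n^{-1/2})$, the original test has $\beta_n\to1$ against every alternative. For any $\ell_n\to\infty$, some universally consistent measure with $\Delta_n=O(\ell_nn^{-1/2})$ has $\liminf\beta_n=0$ against every alternative.*

The closest earlier results compare a permuted sample with an i.i.d. sample of the same size. Bai and Hsing [13] and Jiao, Wu and Xu [14] determine when a sample with broken pairing can be told apart from an independent one. Theorem 2 uses their work, and part (b) is a short step from it. Han and Niles-Weed [15] and Tang and Polyanskiy [16] bound divergences between permutation mixtures and product laws. Lemma 3 below adapts the anti-concentration idea of [16], where a count of the form $K+c-2$ also appears, in the capacity of a block-diagonal permutation channel.

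Such comparisons do not by themselves yield Theorem 1. A sample with fixed labels lies in an event of vanishing i.i.d. probability, so the guarantee has to come from using many sample sizes at once. For this we use the hitting-measure argument of Benjamini, Pemantle and Peres [11]. Our counterexamples alter a good statistic on rare events, in the manner of Hodges' estimator. Finally, a coupling as in Chung and Romano [9] gives the first part of Theorem 4 when $\Delta_n=o(n^{-1/2})$; we add the endpoint and its sharpness.

## 3. Examples

We evaluate the dimension $d$ in three univariate settings:

1. **Mean Difference**: $F_k=\mathrm{Normal}(k,1)$, so $c=1$.
2. **One Separated Group**: $F_k=\mathrm{Uniform}(0,1)$ for $k<K$ and $F_K=\mathrm{Uniform}(2,3)$, so $c=2$.
3. **All Groups Separated**: $F_k=\mathrm{Uniform}(k,k+1)$, so $c=K$.

Each entry gives $d$ for fixed group sizes, followed in parentheses by $d$ for i.i.d. labels.

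| Setting | $K=2$ | $K=3$ | $K=4$ |
|---|---|---|---|
| 1 | 1 (0) | 2 (0) | 3 (0) |
| 2 | 2 (1) | 3 (1) | 4 (1) |
| 3 | 2 (1) | 4 (2) | 6 (3) |

For two Gaussian groups of fixed sizes, the power can tend to zero along the perfect cubes, but its upper limit along the perfect squares is always one (Lemma 2). Every universally consistent measure detects three Gaussian groups in logarithmic mean, yet some measure misses three disjointly supported groups entirely. Four disjointly supported groups can be missed even with i.i.d. labels.

The measures that fail are constructed for the purpose. They mark the limit of what universal consistency implies, and they do not show that any measure in current use fails. The population theorem of [1] is unaffected.

## References

1. S. Panda, C. Shen, R. Perry, J. Zorn, A. Lutz, C. E. Priebe, J. T. Vogelstein. Universally consistent K-sample tests via dependence measures. arXiv:1910.08883.
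2. G. Székely, M. Rizzo, N. Bakirov. Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35 (2007).
3. A. Gretton, O. Bousquet, A. Smola, B. Schölkopf. Measuring statistical dependence with Hilbert–Schmidt norms. *ALT* (2005).
4. W. Hoeffding. The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23 (1952).
5. D. Rindt, D. Sejdinovic, D. Steinsaltz. Consistency of permutation tests for HSIC and dHSIC. arXiv:2005.06573.
6. R. Heller, Y. Heller, S. Kaufman, B. Brill, M. Gorfine. Consistent distribution-free K-sample and independence tests for univariate random variables. arXiv:1410.6758.
7. I. Kim, S. Balakrishnan, L. Wasserman. Minimax optimality of permutation tests. arXiv:2003.13208.
8. W. Bergsma, A. Dassios. Bergsma–Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds. arXiv:2609.06529.
9. E. Chung, J. Romano. Exact and asymptotically robust permutation tests. *Ann. Statist.* 41 (2013).
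10. E. Dobriban. Consistency of invariance-based randomization tests. arXiv:2104.12260.
11. I. Benjamini, R. Pemantle, Y. Peres. Martin capacity for Markov chains. *Ann. Probab.* 23 (1995).
12. P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inform. Theory* 2 (1973).
13. Z. Bai, T. Hsing. The broken sample problem. *Probab. Theory Related Fields* 131 (2005).
14. S. Jiao, Y. Wu, J. Xu. The broken sample problem revisited. arXiv:2503.14619.
15. Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.
16. J. Tang, Y. Polyanskiy. Capacity of noisy permutation channels. arXiv:2111.00559.
17. R. N. Bhattacharya, R. Ranga Rao. *Normal Approximation and Asymptotic Expansions.* Wiley (1976).

---

# APPENDIX

## A. Theorem Proofs

The letters $C$ and $\gamma$ denote positive constants that do not depend on $n$ and may change from line to line.

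### A.1 Random walks

Call a random walk $W_n$ on $\mathbb Z^d$ *regular* if its i.i.d. steps are bounded and their support contains $0$ and all $d$ standard basis vectors. Let $\mu$ be the mean step. The local limit theorem [17, §22] gives
$$P(W_n=z)\le C(n+1)^{-d/2}\quad\text{for all }n\ge0,\ z\in\mathbb Z^d,$$
and, for each fixed $A$ and all large $n$,
$$P(W_n=z)\ge\gamma n^{-d/2}\quad\text{if }z\in\mathbb Z^d,\ |z-n\mu|\le A\sqrt n .$$
Multinomial counts with positive cell probabilities form a regular walk once the last coordinate is deleted.

By *return events in dimension $d$* we mean events $G_n=\{W_n=z_n\}$, where $W$ is regular, $z_n\in\mathbb Z^d$ and $\sup_n|z_n-n\mu|<\infty$. Ties are return events, with two tosses of each coin per step. For $d=0$, each $G_n$ is the sure event.

**Lemma 1.** *Let $G_n$ be return events in dimension $d$, and let $B\subset\mathbb N$.*

*(a) If $B$ is $d$-thin, then almost surely $G_n$ occurs for only finitely many $n\in B$.*

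*(b) Suppose that almost surely only finitely many of the events $E_n$ occur, and that $P(E_n\mid G_n)\ge\varepsilon>0$ for all large $n\in B$. Then $B$ is $d$-thin.*

*Proof.* Let $G_n$ and $G'_n=\{W'_n=z'_n\}$ be any two systems of return events in dimension $d$. Suppose $P(E_n\mid G_n)\ge\varepsilon$ for large $n\in B$, and $E_n\cap G_n$ almost surely occurs finitely often along $B$. We claim that $G'_n$ almost surely occurs finitely often along $B$. Part (a) follows by taking ties as the unprimed system and sure events as $E_n$. Part (b) follows by taking ties as the primed system.

The vectors $z'_n-z'_m-(n-m)\mu'$ are bounded. So there is $L$ such that
$$P(W'_{n-m}=z'_n-z'_m)\ge\gamma(n-m+1)^{-d/2}$$
whenever $n-m\ge L$ or $n=m$. By splitting $B$, we may assume that it lies in one residue class modulo $L$.

Let $\Lambda\subset B$ be finite, with large minimum. Let $\nu(m)$ be the probability that $m$ is the first element of $\Lambda$ at which $G'_m$ occurs, and put $h=\sum_{m\in\Lambda}\nu(m)$. For $n\in\Lambda$, the Markov property gives
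$$\gamma\sum_{m\le n}\nu(m)(n-m+1)^{-d/2}\le P(G'_n)\le Cn^{-d/2}.$$
Set $Z=\sum_{n\in\Lambda}\nu(n)n^{d/2}1(E_n\cap G_n)$. Then $\mathbb EZ\ge\gamma\varepsilon h$. For $m\le n$ we have $P(G_m\cap G_n)\le Cm^{-d/2}(n-m+1)^{-d/2}$, so
$$\mathbb EZ^2\le C\sum_{n\in\Lambda}\nu(n)n^{d/2}\sum_{m\le n}\nu(m)(n-m+1)^{-d/2}\le Ch .$$
By Cauchy–Schwarz,
$$P\Big(\bigcup_{n\in\Lambda}(E_n\cap G_n)\Big)\ge P(Z>0)\ge\gamma\varepsilon^2h=\gamma\varepsilon^2P\Big(\bigcup_{n\in\Lambda}G'_n\Big),$$
with $\gamma$ independent of $\Lambda$. Let $\Lambda$ increase to $B\cap[N,\infty)$, and then let $N\to\infty$. The left side tends to zero, which proves the claim. ∎

The following facts about return times are of a classical kind (compare [11]). We include proofs for completeness.

**Lemma 2.** *(a) If $\sum_{n\in B}n^{-d/2}<\infty$, then $B$ is $d$-thin. In particular, the cubes are $1$-thin and $\mathbb N$ is $3$-thin.*

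*(b) Every $1$-thin set has density zero, and the squares are not $1$-thin.*

*(c) Every $2$-thin set has logarithmic density zero, but some $2$-thin set has upper density one.*

*Proof.* Part (a) is the Borel–Cantelli lemma. For a finite nonempty set $\Lambda$, the second moment method applied to its number of ties gives
$$P(\Lambda\text{ contains a tie})\ge\frac{\gamma\sum_{n\in\Lambda}n^{-d/2}}{\max_{m\in\Lambda}\sum_{n\in\Lambda,\,n\ge m}(n-m+1)^{-d/2}} .$$
For subsets $\Lambda$ of a thin set $B$, the left side tends to zero uniformly as $\min\Lambda\to\infty$.

For $d=1$ and $\Lambda=B\cap(N,2N]$, the right side is at least $\gamma|\Lambda|/N$. Summing over dyadic blocks shows that $B$ has density zero. For $\Lambda=\{j^2:M<j\le N\}$, the denominator is at most $2+\log N$, because $j^2-i^2\ge(j-i)^2$ for $j\ge i$. The lower limit of the ratio as $N\to\infty$ is then at least $\gamma$ for every $M$, so the squares are not thin.

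For $d=2$ and $\Lambda=B\cap(M,N]$, the denominator is at most $1+\log N$. Letting $N\to\infty$ and then $M\to\infty$ gives logarithmic density zero.

Finally, let $d=2$, $N_j=2^{j^2}$ and $B_j=(N_j,jN_j]$. Given that $B_j$ contains a tie, the expected number of ties in the $N_j$ steps after the first one is at least $\gamma\log N_j$. The expected number of ties in $(N_j,(j+1)N_j]$ is at most $C\log(j+1)$. Hence $B_j$ contains a tie with probability at most $C\log(j+1)/j^2$. This is summable, so $\bigcup_jB_j$ is $2$-thin. It has upper density one. ∎

### A.2 Power bounds, conditioning and marking

**Power bounds.** For the original and the trimmed test, and every $\theta$,
$$1-\beta_n\le P(T_0\le\theta)+\frac2\alpha P(T_1>\theta),\qquad \beta_n\le\frac{P(T_1\le T_0)}{1-\alpha}. \tag{E1}$$
Indeed, acceptance requires $T_r\ge T_0$ for at least $\lfloor\alpha(R+1)\rfloor\ge\alpha R/2$ indices $r\ge1$. Rejection requires $T_r\le T_0$ for at least $(1-\alpha)R$ indices. Both bounds now follow from Markov's inequality. They hold equally for the p-value of [1].

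**Conditioning.** Let $(U_i,V_i,V'_i)$ be i.i.d., where $(U_i,V_i)\sim F$ and $V'_i$ is an independent label with law $\pi$. Put $N_n=\sum_{i\le n}V_i$ and $N'_n=\sum_{i\le n}V'_i$, and let
$$P_{a,b}=P(\,\cdot\mid N_n=a,\ N'_n=b).$$
Under $P_{a,b}$, up to row order, $(U,V)$ is a labelled K-sample with sizes $a$. The sample $(U,V')$ carries labels with counts $b$, assigned uniformly at random. Thus $(T_0,T_1)$ in the original test has the law of $(\tau_n(U,V),\tau_n(U,V'))$ under $P_{\mathbf n,\mathbf n}$. Without conditioning, the rows $(U_i,V'_i)$ are i.i.d. from a product law.

**A reference measure.** Let $\kappa$ be the distance between the mean embeddings of two laws under a fixed Gaussian kernel on $\mathbb R^{p+q}$. It is a metric. Put $\rho(Q)=\kappa(Q,Q^0)^2/2$, which is half of Hsic, and let $\rho_n$ be its value at the empirical law [3, 5]. Hsic is the squared norm of the cross-covariance of two unit-norm feature vectors, so $0\le\rho_n\le1/2$.

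Since $\rho_n$ is a V-statistic with bounded kernel, its bias is $O(1/n)$, and replacing a row changes it by $O(1/n)$. By McDiarmid's inequality, $P(|\rho_n-\rho(Q)|>\varepsilon)$ is exponentially small for i.i.d. rows. In particular, $\rho_n$ is universally consistent.

If $a/n\to\pi$ and $b/n\to\pi$, then $P(N_n=a,N'_n=b)=e^{-o(n)}$ by Stirling's formula. So exponentially unlikely events remain negligible under $P_{a,b}$, and
$$\rho_n(U,V)\to\rho(F),\qquad\rho_n(U,V')\to0\qquad\text{in }P_{a,b}\text{-probability}. \tag{E2}$$
This is uniform over $a,b$ within any prescribed distance $o(n)$ of $n\pi$.

**Marking.** Declare some samples *marked*, by a Borel rule that ignores row order. Set $\tau_n=1-\rho_n$ on marked samples and $\tau_n=\rho_n$ on the others. We use two facts.

- **(M1)** If every i.i.d. sequence almost surely has only finitely many marked initial segments, then $\tau_n$ is universally consistent, with population value $\rho$.
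- **(M2)** Suppose that, along some sequence of sample sizes, the sample defining $T_1$ is marked with probability tending to one. Suppose also that $\rho_n$ tends in probability to zero on that sample, and to a positive constant on the observed sample. Then the power tends to zero along the sequence.

The first holds because $\tau_n=\rho_n$ eventually. For the second, $T_1\to1$, while $T_0\le1-\rho_n$ stays away from $1$ with probability tending to one. Now apply (E1).

### A.3 Proof of Theorem 1 and Corollary 1

Groups in different components are mutually singular. So there is a Borel partition $D_1,\ldots,D_c$ of $\mathbb R^p$ with $F_k(D_s)=1$ whenever $k$ lies in component $s$. Let $M_n$ be the vector of counts of $U_1,\ldots,U_n$ in these cells. Let $\mathbf m$ be the vector of sums of the $n_k$ over the components. Then
$$G_n=\{M_n=\mathbf m,\ N'_n=\mathbf n\}$$
are return events in dimension $(c-1)+(K-1)=d$. The walk is regular because every pair of a cell and a label has positive probability.

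**Lemma 3.** *Uniformly over events $E$ determined by $(U_i,V'_i)_{i\le n}$,*
$$P_{\mathbf n,\mathbf n}(E)\le C\,P(E\mid G_n)+o(1).$$

*Proof.* Choose a spanning forest of the overlap graph. Give each of its $K-c$ edges its own block of $\lfloor n/K\rfloor$ row indices.

For an edge $\{k,l\}$, the measure $\omega=\min(\pi_kF_k,\pi_lF_l)$ is nonzero, and $F\ge\omega\otimes(\delta_{e_k}+\delta_{e_l})$. We may therefore generate each pair $(U_i,V_i)$ in the block of this edge as follows. With probability $2\omega(\mathbb R^p)$, flag the row, draw $U_i$ from the normalized $\omega$, and choose $V_i\in\{e_k,e_l\}$ by an independent fair coin. Otherwise, draw the pair from the normalized remainder of $F$. Outside an event of probability at most $Ce^{-\gamma n}$, each block has at least $\gamma n$ flags.

Condition on all $U_i$, all $V'_i$, the flags, and the labels of all unflagged rows. Then $N_n$ is a constant plus
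$$\sum_{\{k,l\}}\xi_{kl}(e_k-e_l),$$
where the sum runs over the forest and the $\xi_{kl}$ are independent binomial variables with success probability $1/2$. The vectors $e_k-e_l$ of a forest are linearly independent, so at most one value of $(\xi_{kl})$ gives $N_n=\mathbf n$. When each block has at least $\gamma n$ flags, that value has probability at most $Cn^{-(K-c)/2}$.

The event $E\cap G_n$ is determined by the conditioning variables, and $N_n=N'_n=\mathbf n$ implies $G_n$ almost surely. Therefore
$$P(E,\ N_n=N'_n=\mathbf n)\le Cn^{-(K-c)/2}P(E\cap G_n)+Ce^{-\gamma n}.$$
We have $P(G_n)\le Cn^{-d/2}$ and $P(N_n=N'_n=\mathbf n)\ge\gamma n^{-(K-1)}$. Since $(K-c)/2+d/2=K-1$, division gives the result. ∎

*(ii) implies (i).* Take $\theta=\tau(F)/2$, which is positive because $F$ is not a product law. By (E1), there is $\varepsilon>0$ such that all large $n\in B$ lie in one of the sets
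$$B_0=\{n:P(T_0\le\theta)\ge\varepsilon\},\qquad B_1=\{n:P(T_1>\theta)\ge\varepsilon\}.$$

The events $\{\tau_n(U,V)\le\theta\}$ almost surely occur finitely often. For $n\in B_0$, their conditional probability given $N_n=\mathbf n$ is at least $\varepsilon$. By Lemma 1(b), $B_0$ is $(K-1)$-thin, and hence $d$-thin.

The events $E_n=\{\tau_n(U,V')>\theta\}$ also almost surely occur finitely often. By Lemma 3, $P(E_n\mid G_n)$ is bounded away from zero for large $n\in B_1$. By Lemma 1(b), $B_1$ is $d$-thin. Hence so is $B$.

*(i) implies (iii).* Partition $\mathbb R^K$ into Borel cells $D'_k\ni e_k$. Any sample then gives a $c\times K$ table of counts in the sets $D_s\times D'_k$. Mark a sample of size $n$ if $n\in B$, its table has margins $\mathbf m$ and $\mathbf n$, and no entry is zero.

Consider i.i.d. rows from an arbitrary law.

- If some $D_s\times D'_k$ has probability zero, then almost surely no segment is marked.
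- If the marginal cell probabilities differ from the limits of $\mathbf m/n$ and $\mathbf n/n$, the strong law leaves only finitely many marked segments.
- Otherwise, the events that the margins equal $\mathbf m$ and $\mathbf n$ are return events in dimension $d$. By Lemma 1(a), they occur finitely often along $B$.

Thus (M1) applies. Under $P_{\mathbf n,\mathbf n}$, the table of $(U,V')$ has the required margins. A zero entry is exponentially unlikely without conditioning, so it remains negligible. By (E2) and (M2), $\beta_n\to0$ along $B$. That (iii) implies (ii) is immediate.

For the last two assertions, repeat the construction with the single cell $D_1=\mathbb R^p$. The measure no longer depends on the $F_k$, and the walk has dimension $K-1$. If we take $B=\mathbb N$, the probability of being marked still tends to zero under every i.i.d. law. The measure is then weakly consistent. ∎

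For Corollary 1, Theorem 1 shows that $\{n:\beta_n\le1-\varepsilon\}$ is $d$-thin for every $\varepsilon>0$. The two limits follow from the density statements of Lemma 2. For the counterexamples, apply (iii) to the set of upper density one in Lemma 2(c), to $\mathbb N$, and to the cubes. ∎

### A.4 Proof of Theorem 2

Let $P^*$ be the law of the permuted sample, and let $P^0$ be the law of i.i.d. rows from $Q^0$. We use two known results.

- **(B1)** [13; 14, Theorem 1 and Remark 1]. Let $f\in L^2(Q^0)$, and let $1=\lambda_0\ge\lambda_1\ge\cdots$ be the singular values of the Hilbert–Schmidt operator with kernel $f$. If $\lambda_1<1$, then at every sample size the second moment of $dP^*/dP^0$ under $P^0$ is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}<\infty$.
- **(B2)** [14, Theorem 2]. If $f\notin L^2(Q^0)$, there are events $H_n$ with $P^*(H_n)\to1$ and $P^0(H_n)\to0$.

*Part (a).* For any admissible pair of partitions with $c$ cells, Cauchy–Schwarz on each $D_s\times D'_s$ gives $\int f^2dQ^0\ge c$. So $c(Q)$ is finite.

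Fix partitions with $c=c(Q)$, and let $Q_s$ be $Q$ conditioned on $D_s\times D'_s$. Each $Q_s$ has a square-integrable density with respect to the product of its marginals. Its singular value $\lambda_1$ is less than one. Otherwise, the corresponding singular functions would be nonconstant and satisfy $g(X)=h(Y)$ almost surely under $Q_s$. Thresholding them would split $D_s$ and $D'_s$, contrary to maximality.

Let $M$ and $M'$ be the cell counts of the $x$-list and the $y$-list, and put $G_n=\{M=M'\}$. Under $P^0$, these are return events in dimension $d=c-1$. Under $P^*$, they hold almost surely.

Compare $P^*(\cdot\mid M=m)$ with $P^0(\cdot\mid M=M'=m)$. Under both, the cell patterns of the two lists are independent uniform arrangements with counts $m$. Given the patterns, the pairs of sublists belonging to different cells are independent. The $s$th pair is a permuted sample from $Q_s$ under the first law, and a sample from the product of the marginals of $Q_s$ under the second. By (B1), the likelihood ratio has second moment bounded uniformly in $m$. Hence, for every event $E$,
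$$P^*(E\mid M=m)^2\le C\,P^0(E\mid M=M'=m).$$
Since $P^0(M=M'=m)=P^*(M=m)^2$, this says that
$$P^*(E,\,M=m)^2\le C\,P^0(E,\,M=M'=m).$$

By Chebyshev's inequality, $M$ is within $A\sqrt n$ of its mean except with probability at most $A^{-2}$. There are at most $C_An^{d/2}$ such values of $M$. Summing over them, and using Cauchy–Schwarz and $P^0(G_n)\le Cn^{-d/2}$, we get
$$P^*(E)\le A^{-2}+C_A\,P^0(E\mid G_n)^{1/2}. \tag{E3}$$

Assume (ii). Since $T_0\to\tau(Q)$, (E1) shows that $E_n=\{\tau_n>\tau(Q)/2\}$ has $P^*$-probability bounded away from zero for large $n\in B$. By (E3) with $A$ large, the same is true of $P^0(E_n\mid G_n)$. Under $P^0$, the $E_n$ almost surely occur finitely often. Lemma 1(b) gives (i).

Assume (i). Mark a sample if $n\in B$, its $c\times c$ table has equal row and column margins, and no entry is zero. Under an i.i.d. law that gives some entry probability zero, no segment is marked. Under any other law, $M-M'$ with its last coordinate deleted is a regular walk. It vanishes finitely often along $B$, by the strong law if its mean is nonzero and by Lemma 1(a) otherwise. So (M1) applies.

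Under $P^*$ the margins are equal. Given $M$, entry $(s,t)$ is hypergeometric with mean $M_sM_t/n$ and variance at most $n$, so it is positive with probability tending to one. Moreover, Hsic with bounded kernels tends to zero in probability on a permuted i.i.d. sample [5, Theorem 3]. Thus (M2) gives (iii). The last sentence of (a) follows because, by Lemma 2, $\mathbb N$ is $d$-thin exactly when $d\ge3$.

*Part (b).* If $f\in L^2(Q^0)$, use (a): infinite $d$-thin sets exist exactly when $d\ge1$.

Otherwise, take $H_n$ from (B2). By the Neyman–Pearson lemma we may take $H_n=\{dP^*/dP^0>1\}$, which ignores row order. Choose an infinite $B$ with $\sum_{n\in B}P^0(H_n)<\infty$. Let $\widehat Q_n$ be the empirical law. Under $P^*$ we have $\rho_n\to0$, and the product of the empirical marginals tends to $Q^0$ in $\kappa$. Hence there is $\eta_n\to0$ with $P^*(\kappa(\widehat Q_n,Q^0)\le\eta_n)\to1$.

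Mark a sample if $n\in B$, it lies in $H_n$, and $\kappa(\widehat Q_n,Q^0)\le\eta_n$. For i.i.d. rows from $Q^0$, Borel–Cantelli leaves finitely many marks. For any other law, $\kappa(\widehat Q_n,Q^0)$ has a positive almost sure limit, with the same conclusion. By (M1) and (M2), the measure is universally consistent and $\beta_n\to0$ along $B$.

Finally, the density of $F$ with respect to the product of its marginals is at most $\max_k1/\pi_k$. In partitions admissible for $F$, each $D'_s$ contains a label, and $e_k\in D'_s$ forces $F_k(D_s)=1$. So no edge of the overlap graph joins labels in different cells, and $c(F)\le c$. The partition by components attains $c$. ∎

### A.5 Proof of Theorem 3

Under $H_0$, put the retained rows in uniformly random order. The observations are i.i.d. given the true labels, and so they are independent of those labels. The true label vector and the $R$ artificial ones are i.i.d. Hence $T_0,\ldots,T_R$ are exchangeable, and (1) has level at most $\alpha$.

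For consistency, let $a,b$ be independent random count vectors with the same deterministic total $m\to\infty$. Suppose they lie within $O(\sqrt m)$ of $m\pi$, and that all their point probabilities are $O(m^{-(K-1)/2})$. By the local limit theorem, the law of each is at most $C$ times the law of $N_m$. The average of $P_{a,b}$ is therefore at most $C^2P$. So, for any weakly consistent measure,
$$\tau_m(U,V)\to\tau(F),\qquad\tau_m(U,V')\to0 \tag{E4}$$
in probability under that average.

Under (2), the vectors $a=\mathbf n-I^{(0)}$ and $b=\mathbf n-I^{(1)}$ meet these conditions with $m=n-J$, because each is uniform on $\binom{J+K-1}{K-1}$ points. By (E4) and (E1), the power tends to one.

If (2) fails, pass to a subsequence on which $J/\sqrt n$ tends to $0$ or to $\infty$. For a sample of $m=n-J$ rows, put
$$S=\big|\#\{i:y_i=e_1\}-m\pi_1\big|,$$
and let $C_0=\sup_n|n_1-n\pi_1|$. In the first case, consider the event $S\le J+C_0$. In the second, consider $(J\sqrt n)^{1/2}\le S\le J+C_0$.

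In the sample defining $T_1$, the value of $S$ is within $C_0$ of $|I^{(1)}_1-J\pi_1|$. In the first case the event is therefore sure. In the second, its probability tends to one, because the point probabilities of $I^{(1)}_1$ are at most $K/J$ and $(J\sqrt n)^{1/2}=o(J)$.

For i.i.d. rows with $P(y_i=e_1)=\pi_1$, the event has probability $O((J+1)/\sqrt n)$ in the first case, by the local limit theorem. It has probability $O(\sqrt n/J)$ in the second, by Chebyshev's inequality. Pass to a further subsequence on which these bounds are summable and $m$ strictly increases. Mark the samples of these sizes that lie in the event.

There are almost surely finitely many marks under every i.i.d. law. If $P(y_i=e_1)=\pi_1$, this follows from Borel–Cantelli. Otherwise it follows from the strong law, since $J=o(m)$. Now (M1), (E2) and (M2) finish the proof. ∎

### A.6 Proof of Theorem 4

Suppose $\Delta_n\le A/\sqrt n$ for large $n$. Fix $\eta>0$ and put $J=\lfloor\eta\sqrt n\rfloor$. Draw $I,I'$ independently and uniformly from the vectors of $K$ nonnegative integers with sum $J$.

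Replace $J$ observations of group 1 by fresh ones, $I_k$ of them from $F_k$. With its true labels, the new sample has sizes $a=\mathbf n-Je_1+I$ and differs from the old one in at most $J$ rows. Separately, change $J$ entries equal to $e_1$ in the original label list, so that its counts become $b=\mathbf n-Je_1+I'$. Apply the same uniform permutation to the original and the changed label lists, and attach them to the old and the new observations respectively. The two permuted samples differ in at most $2J$ rows.

Thus $T_0$ and $T_1$ are within $2A\eta$ of statistics to which (E4) applies. Since $\eta$ is arbitrary, $T_0\to\tau(F)$ and $T_1\to0$ in probability. By (E1), $\beta_n\to1$.

For the converse, let $b_n=\sqrt n/\ell_n$, and choose an infinite $B$ with $\sum_{n\in B}(b_n+1)/\sqrt n<\infty$. Define
$$w_n=1(n\in B)\Big(1-\frac{|\#\{i:y_i=e_1\}-n_1|}{b_n}\Big)_+,\qquad\tau_n=\rho_n+w_n(1-2\rho_n).$$
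Then $\Delta_n\le1/b_n+C/n=O(\ell_n/\sqrt n)$.

Under every i.i.d. law, almost surely $w_n=0$ for all large $n$. If $P(y_i=e_1)=\pi_1$, this follows from the local limit theorem and Borel–Cantelli, and otherwise from the strong law. So $\tau_n$ is universally consistent. For $n\in B$, both the labelled and the permuted sample have $w_n=1$. By (E2), $T_0\to1-\rho(F)<1$ and $T_1\to1$ along $B$, and (E1) gives $\beta_n\to0$ along $B$. ∎
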